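# Multifacility Location with Tour Distances and Other Group Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many facilities are to be placed on the sites of a fixed finite network, and groups of facilities and fixed points incur costs that depend on where their members are. The costs come from a fixed finite list of nonnegative rational-valued functions that includes the distance. We classify all such problems. A problem is solvable in polynomial time if the network is modular and has an admissible orientation under which every cost satisfies two explicit families of linear inequalities. Otherwise it is NP-hard. When groups of at most $k\ge4$ points are served by shortest tours, the polynomial cases are the median networks with no ring of fewer than $k$ squares around a site and, for $k\ge6$, no edge on three squares. We also classify the problem with asymmetric distances.

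## INTRODUCTION

In the multifacility Weber problem, new facilities are placed so as to minimize a weighted sum of distances, some between two facilities and some between a facility and a fixed point. Each term of the sum involves only two points. Here we allow a term to depend on a whole group of points in an arbitrary way, and we ask when the problem can still be solved efficiently.

Suppose, for instance, that one vehicle makes a daily round of two plants and three suppliers, and that the plants have yet to be located. The cost of this group is the length of a shortest tour, and the best visiting order changes as the plants move. The legs of a tour might also be charged at different rates, or the group might be joined by a tree of pipes. In all cases we fix the network and a finite list of cost functions. The input consists of the facilities, the groups and their weights.

Location of one facility with tour costs was introduced by Burness and White [4]. Drezner, Steiner and Wesolowsky [6] showed that a shortest rectilinear tour through a facility and three customers is as long as the perimeter of their enclosing rectangle, so that the problem separates into Weber problems. With four customers the formula fails and several local minima can appear. For many facilities and pairwise distances, Picard and Ratliff [14] solved the rectilinear case by minimum cuts, and Chepoi [5] solved the case of median networks. Karzanov [11] proved that the problem is NP-hard unless the network is modular and orientable, and Hirai [8] solved all remaining cases with a theory of discrete convex functions. Dvorak and Kolmogorov [7] enlarged that theory and extended the classification to distances from prescribed two-site sets. For asymmetric distances Hirai and Mizutani [9] gave partial results, including a full answer for stars.

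Thapper and Živný [15] proved that every problem of our kind is either polynomial or NP-hard. Their dividing line is the existence of a certain probability distribution on operations, and it does not describe the networks and costs on either side. Explicit descriptions are known in special cases, such as three sites [10] or lists containing all one-facility costs [12].

Our main result, Theorem 13, gives an explicit description for every network and every finite list of nonnegative rational costs that includes the distance. The problem is NP-hard unless all the costs are convex, in a sense defined below, under one orientation of the network. This convexity is a form of the one developed in [7] and [8]. The polynomial half of the theorem is therefore essentially theirs, although we give a short independent proof based on [15]. The new half is the converse: unless P = NP, no other costs can be handled in polynomial time. We then show that for tours of at most $k\ge4$ points the polynomial cases are exactly the median networks on which the perimeter formula of [6] holds, and we identify these networks. We also complete the classification begun in [9].

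We start with the order structure of a network.

## Oriented networks

A *network* is a finite set $V$ of *sites* with a rational metric $d$. The *interval* between $p$ and $q$ is

$$I(p,q)=\{u : d(p,u)+d(u,q)=d(p,q)\},$$

and its members other than $p$ and $q$ are *inner*. Two distinct sites are joined by an *edge* if their interval has no inner site. Then $d$ is the shortest path distance in the resulting graph. A *square* is a cycle of four edges.

A *chain* from $p$ to $q$ is a sequence that starts at $p$, ends at $q$, and whose consecutive distances sum to $d(p,q)$. It remains a chain if an intermediate term is deleted, or if a site in the interval of two consecutive terms is inserted between them.

A *median* of three sites is a site lying in all three of their intervals. The network is *modular* if every three sites have a median. We use the following known facts ([2], see also [11]). The graph of a modular network is bipartite, opposite edges of a square have equal length, and a path is shortest if and only if it has the fewest edges. We write $\delta(p,q)$ for this number of edges.

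An orientation of the edges is *admissible* if in every square $uvv'u'$ the direction $u\to v$ implies $u'\to v'$. Each square then has a source and, opposite to it, a sink. An *oriented network* is a modular network with an admissible orientation. The next two lemmas are essentially known [8].

**Lemma 1:** An oriented network has a *height* function $\rho$ such that $\rho(v)-\rho(u)=d(u,v)$ for every edge $u\to v$.

Proof: A *flip* replaces two consecutive edges of a path by the other two edges of a square containing them. Any two shortest paths from $p$ to $q$ are connected by flips. Indeed, if they reach $q$ from different neighbors $a$ and $b$, then a median of $p,a,b$ is a common neighbor of $a$ and $b$ nearer to $p$, and induction on $\delta(p,q)$ applies.

Count forward edges positively and backward edges negatively. A flip preserves the signed length of a path. Fix a site $o$ and let $\rho(p)$ be the signed length of a shortest path from $o$ to $p$. One end of every edge lies on a shortest path from $o$ to the other end, so $\rho$ has the required property. ∎

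We write $p\le q$ if $\rho(q)-\rho(p)=d(p,q)$. This is a partial order. It holds if and only if some, and then every, shortest path from $p$ to $q$ is directed.

**Lemma 2:** In an oriented network:

a) If $u\le v$ and $u'\le v'$, then

$$d(u,u')+d(v,v')\le d(u,v')+d(v,u'). \tag{1}$$

b) If $p$ and $q$ have a common lower bound, then exactly one such bound lies in $I(p,q)$. It is their greatest lower bound $p\wedge q$, and $u\ge p\wedge q$ for all $u\in I(p,q)$. The dual statement holds for upper bounds and $p\vee q$.

Proof: a) By summing along directed paths it suffices to treat edges $u\to v$ and $u'\to v'$. For every $w$ we have $d(w,v)-d(w,u)=\pm d(u,v)$. So (1) can fail only if $u'$ is nearer to $v$ than to $u$, while $v'$ is nearer to $u$ than to $v$. In that case, for some $r$,

$$\delta(u',v)=\delta(v',u)=r,\qquad \delta(u',u)=\delta(v',v)=r+1.$$

Take a failure with least $r$. We have $r>0$, since an edge has only one direction. Let $w$ be a neighbor of $u'$ with $\delta(w,v)=r-1$. Then $\delta(w,u)=r$, and a median $w'$ of $u,w,v'$ is a common neighbor of $w$ and $v'$ with $\delta(w',u)=r-1$ and $\delta(w',v)=r$. The square $u'v'w'w$ gives $w\to w'$. This is a failure with smaller $r$, a contradiction.

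b) Let $w\le p,q$. A median $z$ of $w,p,q$ satisfies $w\le z\le p,q$ and lies in $I(p,q)$. Every common lower bound in $I(p,q)$ has height $(\rho(p)+\rho(q)-d(p,q))/2$. If $z'$ is another one, then (1) gives

$$d(z,z')+d(p,q)\le d(z,q)+d(p,z')=d(p,q),$$

so $z'=z$. Since $w$ was arbitrary, $z$ is the greatest lower bound.

All sites on a shortest path from $p$ through $z$ to $q$ are $\ge z$. Flips preserve this property: the new site is either above one of its two neighbors on the path, or it is their greatest lower bound. Hence all of $I(p,q)$ is $\ge z$. Reversing all edges gives the dual statement. ∎

In particular, when both $p\wedge q$ and $p\vee q$ exist,

$$\rho(p)+\rho(q)=\rho(p\wedge q)+\rho(p\vee q),\qquad d(p,q)=\rho(p\vee q)-\rho(p\wedge q). \tag{2}$$

A *placement* of $n$ facilities is a point of $V^n$. With $d(x,y)=\sum_i d(x_i,y_i)$, the placements again form an oriented network, ordered coordinate by coordinate. Each of its squares either moves one facility around a square of $V$, or moves two facilities along one edge each.

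## Convex costs

Throughout this section the network is oriented. For a function $F$, distinct $p,q$ and $u\in I(p,q)$, the *excess of $F$ over its chord* is

$$F^{pq}(u)=F(u)-\frac{d(u,q)F(p)+d(p,u)F(q)}{d(p,q)}.$$

A *valley* is a chain $(p,z,q)$ in $V$ with $p>z<q$ such that $\rho^{pq}\le0$ on all of $I(p,q)$. Thus no shortest path from $p$ to $q$ rises above the straight line joining their heights. A *ridge* is a valley of the reversed orientation. The ends of valleys and ridges correspond to Hirai's antipodal pairs [8].

We call a function $F$ on $V^n$ *convex* if it satisfies two conditions.

**(A)** On every square of $V^n$ with source $z$, sink $y$ and other corners $p,q$,

$$F(z)+F(y)\le F(p)+F(q).$$

**(B)** Every function $h$ on $V$ obtained from $F$ by fixing all arguments but one satisfies $h^{pq}(z)\le0$ for every valley and every ridge $(p,z,q)$.

Both conditions are linear in $F$. They survive nonnegative combinations, the fixing or permuting of arguments, the addition of unused arguments, and the reversal of all edges.

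A *staircase* from $p$ to $q$ is a chain

$$p=u_0\ge v_1\le u_1\ge v_2\le\dots\ge v_r\le u_r=q$$

with $u_{j-1}\ne u_j$. Its $j$th step has descent $\alpha_j=d(u_{j-1},v_j)$ and ascent $\beta_j=d(v_j,u_j)$. If $z=p\wedge q$ exists, comparing lengths and heights gives $\sum\alpha_j=d(p,z)$ and $\sum\beta_j=d(z,q)$.

**Lemma 3:** Let $F$ satisfy (A) and let $z=p\wedge q$. Every staircase from $p$ to $q$ satisfies

$$F(z)-F(p)\le\sum_{j=1}^r\big(F(v_j)-F(u_{j-1})\big). \tag{3}$$

Proof: We first show that

$$F(a\wedge b)+F(a\vee b)\le F(a)+F(b) \tag{4}$$

whenever both bounds exist, using induction on $d(a,b)$. Comparable pairs are trivial. If $a\wedge b$ is adjacent to both $a$ and $b$, then (4) is (A). Otherwise we may choose, say, $a\wedge b<a'<a$. Put $b'=a'\vee b$. Then $a'\wedge b=a\wedge b$ and $a\vee b'=a\vee b$. Also $a\wedge b'\ge a'$, and these two sites have the same height by (2), so they coincide. The pairs $(a',b)$ and $(a,b')$ are closer than $(a,b)$, and their inequalities add up to (4).

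Now use induction on $r$. If $r=1$, then $v_1=z$. If $r>1$, Lemma 2 shows that $u_1=v_1\vee v_2$ and that $v=v_1\wedge v_2$ exists. Replacing $v_1,u_1,v_2$ by $v$ gives a staircase with one step fewer, and by (4) the right side of (3) does not increase. ∎

The *slope* of $F$ from $u$ to $u'$ is $(F(u')-F(u))/d(u,u')$.

**Lemma 4:** Let $h$ satisfy (A) on $V$, and let $(p,z,q)$ be a valley or a ridge. Suppose there is a chain of distinct sites from $p$ to $q$ whose consecutive terms are comparable and along which the slopes of $h$ do not decrease. Then $h^{pq}(z)\le0$.

Proof: By symmetry take a valley. Let the chain be $u_0,\dots,u_r$, with slopes $\sigma_1\le\dots\le\sigma_r$. It becomes a staircase when $v_j$ is taken to be the lower of $u_{j-1}$ and $u_j$. Put $\alpha=d(p,z)$ and $\beta=d(z,q)$. By (3),

$$h(z)-h(p)\le\sum\sigma_j\alpha_j,\qquad\text{and hence}\qquad h(q)-h(z)\ge\sum\sigma_j\beta_j.$$

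The condition $\rho^{pq}(u_j)\le0$ says that $D_j=\sum_{i\le j}(\alpha_i/\alpha-\beta_i/\beta)$ is nonnegative. Since $D_r=0$, summation by parts gives

$$\frac{h(z)-h(p)}{\alpha}-\frac{h(q)-h(z)}{\beta}\le\sum_{j<r}(\sigma_j-\sigma_{j+1})D_j\le0.$$

This is the assertion. ∎

**Corollary 5:** The distance $d$ is convex on $V^2$.

Proof: For squares that move both arguments, (A) is (1). It remains to consider $h=d(\cdot,w)$.

Take a square with source $z$, sink $y$ and other corners $p,q$. The sites $p,q$ are incomparable, so each common neighbor is below both or above both. By Lemma 2,

$$I(p,q)=\{p,q,z,y\}. \tag{5}$$

A median $m$ of $p,q,w$ is therefore a corner, and

$$h(z)+h(y)\le d(z,y)+2d(m,w)=h(p)+h(q).$$

For (B), follow a shortest path between the ends $p,q$ of the valley or ridge through a median of $p,q,w$. The slopes of $h$ along its edges are first $-1$ and then $+1$, so Lemma 4 applies. ∎

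A pair $x\ne y$ is *exposed* by $F$ if $F^{xy}>0$ at every inner point of $I(x,y)$.

**Lemma 6:** For any $F$, any two distinct placements are joined by a chain whose consecutive pairs are exposed and along which the slopes of $F$ do not decrease.

Proof: To each chain $u_0,\dots,u_r$ of distinct placements with the given ends, associate the polygonal line through the points $(d(u_0,u_j),F(u_j))$. Minimize the signed area under this line and, subject to that, maximize $r$. If the slope decreased at $u_j$, deleting $u_j$ would reduce the area. If a consecutive pair were not exposed, a term could be inserted without increasing the area. ∎

**Theorem 7:** Every pair exposed by a convex function on $V^n$ is comparable.

Proof: Suppose $F$ is convex and exposes an incomparable pair $x,y$, chosen with $d(x,y)$ least. Put $G=F^{xy}$. The pair is not an edge, so its interval has inner points, and $G$ is positive on them. Choose an inner point $z$ that minimizes $G(z)/d(x,z)$ and, subject to that, is nearest to $x$.

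The pair $x,z$ is exposed by this choice. The pair $z,y$ is exposed because each of its inner points $u$ has $G(u)>G(z)>0=G(y)$. So $z$ is comparable with both $x$ and $y$, and it must be a common lower or upper bound. By symmetry assume $z=x\wedge y$.

We now build a staircase that plays the role of Hirai's fractional join [8]. Fix a coordinate $i$ with $x_i\ne y_i$. Among staircases from $x_i$ to $y_i$ in $V$, choose one that maximizes the signed area under the polygonal line through the points $(d(x_i,u_j),\rho(u_j))$. Put $\theta_j=\beta_j/(\alpha_j+\beta_j)$. The slope of the line on step $j$ is $2\theta_j-1$. By Lemma 2, any two sites of $I(x_i,y_i)$ have a greatest lower bound, and this gives two properties.

First, $\theta_1\ge\theta_2\ge\dots$. For if $\theta_j<\theta_{j+1}$, replacing $v_j,u_j,v_{j+1}$ by $v_j\wedge v_{j+1}$ would increase the area.

Second, each step with $\alpha_j,\beta_j>0$ is a valley. For if $\rho$ were above its chord at some $u\in I(u_{j-1},u_j)$, replacing $v_j$ by $u_{j-1}\wedge u,\ u,\ u\wedge u_j$ would increase the area.

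Perform the steps of all coordinates one at a time, in order of nonincreasing $\theta$, keeping their order within each coordinate. The result is a staircase from $x$ to $y$ in $V^n$, for which we use the same notation. By (B), or trivially when $\alpha_j\beta_j=0$,

$$F(v_j)\le\theta_jF(u_{j-1})+(1-\theta_j)F(u_j). \tag{6}$$

Both (3) and (6) are equalities for constants and for $d(x,\cdot)$, so they also hold for $G$. Since $G(x)=G(y)=0$, they give

$$G(z)\le\sum_{j=1}^{r-1}(\theta_{j+1}-\theta_j)\,G(u_j)\le0.$$

This contradicts $G(z)>0$. ∎

## Optimal tours

Let $\ell(S)$ be the length of a shortest closed tour through a set $S$ of sites.

A modular network is a *median network* if medians are unique. This holds if and only if its graph contains no $K_{2,3}$. We need the following standard facts about median networks; see [3].

- Each edge defines a *split* of $V$ into two *sides*, namely the sites nearer to one end and those nearer to the other. The edges joining the sides of a split $s$ form a matching, all define $s$, and have a common length $\lambda_s$. Opposite edges of a square define the same split.
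- The distance between two sites is the sum of $\lambda_s$ over the splits separating them.
- Let $N(s)$ be the set of ends of the edges of $s$. This set and both sides of $s$ are *convex sets*, that is, they contain the intervals between their members. Pairwise intersecting convex sets have a common site.
- Two splits *cross* if each side of one meets each side of the other. If $s$ and $t$ cross, then $N(s)\cap N(t)\neq\emptyset$, and at each site of this intersection the edges of $s$ and $t$ lie on a square. A split $t\ne s$ that separates two sites of $N(s)$ crosses $s$.

Define the *perimeter* $P(S)$ as twice the sum of $\lambda_s$ over the splits that have members of $S$ on both sides. On a rectangular grid it is the perimeter of the enclosing rectangle. A tour crosses each such split at least twice, so

$$\ell(S)\ge P(S). \tag{7}$$

Equality holds if and only if $S$ has a cyclic order in which the members of each side are consecutive.

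A *wheel of order* $j\ge3$ consists of a site $v$, distinct neighbors $a_1,\dots,a_j$, and squares $va_ic_ia_{i+1}$, with indices modulo $j$. A *book* consists of three squares on a common edge.

**Lemma 8:** Suppose a median network has distinct splits $s_1,\dots,s_j$, $j\ge3$, such that each crosses the next, cyclically. Then it has a wheel of order at most $j$.

Proof: Take $j$ least. Subject to that, choose the splits and sites $v_i\in N(s_i)\cap N(s_{i+1})$ to minimize $\sum d(v_{i-1},v_i)$. If all $v_i$ coincide, we have a wheel. This is so when $j=3$, because the three sets $N(s_i)$ meet pairwise.

Let $j\ge4$. Then nonconsecutive $s_i$ do not cross. Suppose a split $t$ separates some of the $v_i$. It separates $v_{i-1}$ from $v_i$ for at least two indices $i$, and each such $s_i$ equals or crosses $t$.

Case a: $t=s_b$ for some $b$. The indices are among $b-1,b,b+1$, so all the $v_i$ with $i\ne b-1,b$ are on one side of $t$. Move those of $v_{b-1},v_b$ that are on the other side along their edges of $t$. The squares at these sites show that they stay in the required sets $N(s_i)$. The sum decreases, a contradiction.

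Case b: $t$ is not one of the $s_i$. Any two of the indices divide the cycle into two arcs, and each arc forms a cycle with $t$. Since $j$ is least, we must have $j=4$ and exactly two, opposite, indices. Say $t$ separates $v_1,v_2$ from $v_3,v_4$. Let $v_1'$ be the last site before $t$ is crossed on a shortest path from $v_4$ to $v_1$. Define $v_2'$ likewise on a shortest path from $v_3$ to $v_2$. We may replace $s_2,v_1,v_2$ by $t,v_1',v_2'$. The route $v_1',v_1,v_2,v_2'$ crosses $t$ twice, so the sum again decreases. ∎

An *obstruction* is a set $S$ with three marked members, each with an edge along which it may move, such that moving any one or any two of them gives one and the same tour length, smaller than $\ell(S)$.

**Lemma 9:** A modular network containing $K_{2,3}$ has an obstruction of size 4. In a median network, a wheel of order $j$ gives an obstruction $S$ of size $j+1$, and a book gives one of size 6. In these last two cases $\ell(S)>P(S)$.

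Proof: Case a: $K_{2,3}$, with parts $\{u,v\}$ and $\{a,b,c\}$. Its six edges have a common length $\lambda$, because opposite edges of squares are equal. Take $S=\{u,a,b,c\}$, and let $a,b,c$ move to $v$. Then $\ell(S)\ge6\lambda$. After one or two moves the set lies on a square and contains $u$ and $v$, so its tour length is $4\lambda$.

Case b: a wheel. Take $S=\{v,c_1,\dots,c_j\}$, and let $c_i$ move to $a_{i+1}$ for $i=1,2,3$. The split of $va_i$ separates $c_{i-1},c_i$ from the rest of $S$. Equality in (7) would make every such pair consecutive, leaving no room for $v$. So $\ell(S)>P(S)$.

The moves do not change the perimeter. The closed walk $a_1c_1a_2\dots c_ja_1$ has length $P(S)$, and once $c_i$ has moved, the walk can visit $v$ in place of $c_i$ at no extra cost.

Case c: a book, with squares $ua_ib_iv$ for $i=1,2,3$. Let $S$ consist of all $a_i$ and $b_i$, and let $a_i$ move to $u$. Equality in (7) would make each pair $a_i,b_i$ consecutive, and the split of $uv$ would be crossed at least three times. So $\ell(S)>P(S)$.

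Again the moves do not change the perimeter. If, say, $a_3$ has moved, the walk $ua_1b_1vb_3vb_2a_2u$ visits the whole set and has length $P(S)$. ∎

**Theorem 10:** Let $k\ge4$. A median network satisfies $\ell(S)=P(S)$ for all $S$ with $|S|\le k$ if and only if it has no wheel of order less than $k$ and, when $k\ge6$, no book.

Proof: Necessity is Lemma 9. For sufficiency, suppose $\ell(S)>P(S)$ with $|S|\le k$. Call one member of $S$ site $0$, and for each split take the members of $S$ on the side away from $0$. No linear order of $S\setminus\{0\}$ makes all these sets consecutive. By Tucker's theorem [16], some of the sets, restricted to suitably numbered elements, form one of the following families:

1. $\{1,2\},\{2,3\},\dots,\{j-1,j\},\{j,1\}$, with $j\ge3$;
2. $\{1,2\},\dots,\{j-2,j-1\},\{1,\dots,j-2,j\},\{2,\dots,j\}$, with $j\ge4$;
3. $\{1,2\},\dots,\{j-1,j\},\{2,\dots,j-1,j+1\}$, with $j\ge3$;
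4. $\{1,2\},\{3,4\},\{5,6\},\{2,4,6\}$;
5. $\{1,2\},\{3,4\},\{1,2,3,4\},\{1,4,5\}$.

If two of these sets meet and neither contains the other, their splits cross, because $0$ lies outside both. Each of the first three families thus gives a cycle of $j\le k-1$ crossing splits, which Lemma 8 excludes.

In the last two families $k\ge6$, and the fourth split $s$ crosses the other three. By Lemma 8 those three do not cross one another. Let $H_1,H_2,H_3$ be their sides containing $\{1,2\}$, $\{3,4\}$ and $5$, respectively. For any two of these sides, there is a site in either one alone and a site in neither. Since the splits do not cross, the three sides are pairwise disjoint.

Let $U$ be the part of $N(s)$ on one side of $s$. It is a convex set, and hence a median network. Each edge within $U$ at a site $u$ lies on a square with the edge of $s$ at $u$. There is no book, so all degrees in $U$ are at most 2, and $U$ is a path or a square. Each of the three splits has an edge in $U$, so the sets $H_i\cap U$ are three disjoint sides in $U$. This is impossible, because a side of a path contains an end and a side of a square contains two corners. ∎

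## Optimal facility location

Let $(V,d)$ be any network. Let $\Phi$ be a finite list of nonnegative rational-valued functions, each defined on some power of $V$, with $d\in\Phi$. The problem $\mathrm{Loc}(\Phi)$ is

$$\underset{x\in V^n}{\text{minimize}}\quad F(x)=\sum_i\gamma_i\,f_i(\xi_{i1},\dots,\xi_{ik_i}). \tag{8}$$

Here $f_i\in\Phi$, the weights $\gamma_i\ge0$ are rational, and each $\xi_{ij}$ is a fixed site or one of $x_1,\dots,x_n$. We call such an $F$ an *objective*. We take the facilities within one term to be distinct. This loses nothing, since a repeated facility can be replaced by copies tied to it by large multiples of $d$.

Call a set of placements *attainable* if it is obtained from the set of minimizers of some objective by discarding coordinates. Products and projections of attainable sets are attainable. So is the set of minimizers of an objective over an attainable set, as one sees by adding a large multiple of the objective that defines the set. A *swap* is a set $\{(a,b),(b,a)\}$ with $a\ne b$.

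We use the following theorem of Thapper and Živný [15]. *Let a finite list of nonnegative rational costs be closed under fixing arguments, and let each site be the unique minimizer of some one-argument cost in the list. If no swap is attainable, then the basic linear programming relaxation gives the optimal value of every instance.* It applies to $\Phi$ together with its restrictions, because these include $d(\cdot,a)$. An optimal placement is then found by fixing the facilities one at a time.

**Lemma 11:** If an objective exposes $x,y$, then $\{x,y\}$ is attainable.

Proof: The interval $I(x,y)$ is the set of minimizers of $d(\cdot,x)+d(\cdot,y)$. Add to the given objective a nonnegative multiple of $d(\cdot,x)$ or $d(\cdot,y)$ that equalizes its values at $x$ and $y$. Its minimizers over $I(x,y)$ are then $x$ and $y$. ∎

The next lemma contains Karzanov's conditions [11]. The device of orienting two-site sets also appears in [7], [12] and [15].

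**Lemma 12:** If no swap is attainable, then the network is modular and has an admissible orientation under which the two members of any attainable set $\{x,y\}\subseteq V^n$ are comparable.

Proof: Consider ordered pairs $(a,b)$ of distinct sites with $\{a,b\}$ attainable. By Lemma 11 these include all edges. Write $(a,b)\sim(a',b')$ if $\{(a,a'),(b,b')\}$ is attainable. We have

$$d(a,a')+d(b,b')<d(a,b')+d(b,a')\quad\Longrightarrow\quad(a,b)\sim(a',b'). \tag{9}$$

Indeed, distances to fixed sites produce every rational-valued function on a two-site set, up to a constant. We can therefore add such terms to $d(x_1,x_2)$ so that its values at $(a,a')$ and $(b,b')$ agree, and so do its values at $(a,b')$ and $(b,a')$. Minimizing over $\{a,b\}\times\{a',b'\}$ gives (9).

The relation $\sim$ is symmetric, and it is reflexive by (9). For transitivity, take the product of the two attainable sets, minimize the distance between the two middle coordinates, and discard those coordinates. Reversing all pairs in a class gives a class. No class is its own reverse, since $(a,b)\sim(b,a)$ means that a swap is attainable.

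Suppose three sites have no median, and choose such $a,b,c$ with the least sum of pairwise distances. All three triangle inequalities are strict. Also $I(a,b)\cap I(a,c)=\{a\}$, since another common site could replace $a$ and reduce the sum.

Let $u$ be inner in $I(a,b)$. Either $d(u,c)=d(u,b)+d(b,c)$, or the triple $a,u,c$ has a smaller sum. In the second case it has a median, which must be $a$, so $d(u,c)=d(u,a)+d(a,c)$. The slope of $d(\cdot,c)$ from $a$ to $b$ lies strictly between $-1$ and $1$. In both cases, therefore, $d(u,c)$ is above the chord. By Lemma 11, $\{a,b\}$ is attainable, and likewise so are $\{a,c\}$ and $\{b,c\}$. Now (9) gives

$$(a,b)\sim(a,c)\sim(b,c)\sim(b,a),$$

a contradiction. So the network is modular.

From each class and its reverse choose one, and call its pairs *positive*. Direct an edge from $u$ to $v$ if $(u,v)$ is positive. By (9), corresponding directions on opposite edges of a square are equivalent, so the orientation is admissible.

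If $(a,b)$ is positive, then by (9) it is equivalent to every edge of a shortest path from $a$ to $b$, taken in the direction of travel. Hence $a\le b$. Finally, if $\{x,y\}$ is attainable, projection shows that all pairs $(x_i,y_i)$ with $x_i\ne y_i$ are equivalent. So $x\le y$ or $y\le x$. ∎

**Theorem 13:** For a finite list $\Phi$ of nonnegative rational costs containing $d$, the following are equivalent.

a) The network is modular and has an admissible orientation under which every member of $\Phi$ satisfies (A) and (B).

b) There is a partial order on $V$ such that, for every objective, each nonoptimal placement $x$ is improved by some placement $y$ with $y\ge x$ or $y\le x$ in the coordinatewise order.

c) No swap is attainable.

If these conditions hold, $\mathrm{Loc}(\Phi)$ is solvable in polynomial time. Otherwise it is NP-hard, and it has no polynomial-time approximation scheme unless P = NP.

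Proof: *a) implies b).* Every objective is convex. Join a nonoptimal $x$ to an optimal placement by the chain of Lemma 6. Its first slope is negative, and its first two terms are comparable by Theorem 7.

*b) implies c).* Suppose the minimizers of $G$, restricted to their first two coordinates, form the swap $\{(a,b),(b,a)\}$. Consider $MG+d(x_1,a)$ with $M$ large. A minimizer of $G$ beginning with $(b,a)$ is not optimal, and every better placement begins with $(a,b)$. No partial order makes such placements comparable.

*c) implies a).* Use the orientation of Lemma 12, and let $f\in\Phi$.

Suppose $f(z)+f(y)>f(p)+f(q)$ on a square with source $z$ and sink $y$. By (5), applied in the network of placements, the four corners form the attainable set $I(p,q)$. Up to constants, nonnegative combinations of the distances to the corners give every rational-valued function $g$ on the square with $g(z)+g(y)=g(p)+g(q)$. Choose $g$ so that $f+g$ takes equal values at $p,q$ and equal values at $z,y$. Its minimizers on the square are the incomparable corners $p$ and $q$, contrary to Lemma 12. So $f$ satisfies (A).

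Let $h$ be a one-argument restriction of $f$, and let $(p,z,q)$ be a valley or ridge. Join $p$ to $q$ by the chain that Lemma 6 gives for $h$. By Lemmas 11 and 12 its consecutive terms are comparable. Since $h$ satisfies (A), Lemma 4 gives (B).

*Complexity.* Under c) the theorem of [15] gives a polynomial algorithm.

If c) fails, let $G$ attain a swap as above. Let $G_0$ be its minimum, and let $\eta>0$ be the gap to its next value. Fix $M$ with $M\eta>3\max d$. Given a cubic graph with $N$ vertices, take a separate copy of $MG$ for each vertex $i$, and call its first two facilities $x_i$ and $x_i'$. For each edge $ij$ add one term $d(x_i,x_j')$.

A copy that is not at its minimum can be reset to a minimizer without raising the total cost. When all copies are at their minimum, the values $x_i\in\{a,b\}$ define a cut, and the cost is

$$MG_0N+d(a,b)\cdot(\text{number of uncut edges}).$$

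Every cut arises in this way. The cost is $O(N)$, and a maximum cut has at least $3N/4$ edges. An exact algorithm or an approximation scheme would therefore give one for maximum cut in cubic graphs, which is APX-hard [1]. ∎

## Locating the facilities with $k$-point tours

In the *$k$-point tour problem*, each term of (8) is the length of a shortest tour through at most $k$ facilities and fixed sites. Two-point tours supply the distance. For $k=2,3$ every tour length is a sum of distances, so Corollary 5 and Theorem 13 recover the classification of Karzanov and Hirai. From four points on, the answer changes.

**Theorem 14:** Let $k\ge4$. Suppose the network is median, has no wheel of order less than $k$ and, when $k\ge6$, has no book. Then the $k$-point tour problem is solved by at most $|V|-1$ minimum cut computations. On every other network it is NP-hard, and it has no polynomial-time approximation scheme unless P = NP.

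Proof: Suppose the conditions fail. If the network is not modular, Theorem 13 applies at once. Otherwise Lemma 9 gives an obstruction $S$ with $|S|\le k$. Let $L<\ell(S)$ be its tour length after one or two moves. Under any orientation, two of the three moves both go up or both go down. They span a square of placements on which the tour lengths at the source and sink sum to $\ell(S)+L$, while those at the other corners sum to $2L$. So (A) fails under every admissible orientation, and Theorem 13 gives the hardness.

Suppose the conditions hold. By Theorem 10 we may replace $\ell$ by $P$, and we follow the cut method of [5] and [14]. For a set $X$ of sites and facilities, let $\kappa(X)$ be the total weight of the groups that have members both inside and outside $X$. This function is symmetric and submodular.

Fix a site $o$, and let $H_s$ be the side of $s$ away from $o$. Let $X_s$ be the smallest minimizer of $\kappa$ subject to $X\cap V=H_s$. It is found by one minimum cut computation [13]. There are at most $|V|-1$ splits, since each has an edge in any spanning tree. Every placement satisfies

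$$F(x)=2\sum_s\lambda_s\,\kappa\big(H_s\cup\{i:x_i\in H_s\}\big)\ge2\sum_s\lambda_s\,\kappa(X_s). \tag{10}$$

If $H_s\subseteq H_t$, then

$$\kappa(X_s\cap X_t)+\kappa(X_s\cup X_t)\le\kappa(X_s)+\kappa(X_t)$$

shows that $X_s\cap X_t$ is a minimizer for $s$. Hence $X_s\subseteq X_t$. If $H_s\cap H_t=\emptyset$, the same argument with $X_s\setminus X_t$ and $X_t\setminus X_s$ gives $X_s\cap X_t=\emptyset$.

For facility $i$, select $H_s$ when $i\in X_s$ and the other side of $s$ otherwise. Sides of the second kind all contain $o$, so the two properties just proved show that the selected sides meet pairwise. They therefore have a common site. Placing each facility at such a site gives equality in (10). ∎

**Corollary 15:** A network satisfies the conditions of Theorem 14 for every $k\ge4$ if and only if it is median and its graph is outerplanar.

Proof: A wheel has a $K_4$ minor and a book has a $K_{2,3}$ minor, so an outerplanar graph contains neither.

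Conversely, Theorem 10 with $S=V$ arranges the sites on a circle so that every side is an arc. Suppose two edges $uv$ and $u'v'$ cross as chords. Some split separates $u'$ from both $u$ and $v$. Its sides are arcs, so it also separates $u'$ from $v'$. Likewise some split separates $v'$ from $u$, $v$ and $u'$. These are two different splits separating the ends of one edge, which is impossible. ∎

### Example

Take the nine sites $\{0,1,2\}^2$ with rectilinear distances. The four unit squares form a wheel of order 4, and there is no wheel of order 3. Tours through four points therefore obey the perimeter formula, as found in [6], and any number of facilities can be located with four minimum cuts.

The center and the four corners have tour length 10 and perimeter 8. When one or two corners move a unit step clockwise, the tour length falls to 8. This obstruction makes the five-point problem NP-hard on these nine sites. Table 1 gives the thresholds for some other networks with unit edges.

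| Network | Polynomial | NP-hard |
|---|---|---|
| Triangle | none | $k\ge2$ |
| Cube or $K_{2,3}$ | $k\le3$ | $k\ge4$ |
| Rectangular grid with at least 3 rows and 3 columns | $k\le4$ | $k\ge5$ |
| Book | $k\le5$ | $k\ge6$ |
| Wheel of order $j\ge4$ | $k\le j$ | $k>j$ |
| Tree, or grid with 2 rows | all $k$ | none |

Table 1: The $k$-point tour problem, $k\ge2$

## Locating the facilities with asymmetric distances

Let $\mu\ge0$ be a rational-valued function on $V^2$ that satisfies the triangle inequality, with $\mu(a,a)=0$ and $\mu(a,b)+\mu(b,a)>0$ for $a\ne b$. Its network is given by $d(a,b)=(\mu(a,b)+\mu(b,a))/2$.

**Corollary 16:** If $d$ is modular, there is a function $\pi$ on $V$ with

$$\mu(a,b)=d(a,b)+\pi(b)-\pi(a). \tag{11}$$

The problem with pairwise costs $\mu$ is polynomial if $d$ is modular and, under some admissible orientation, $\pi$ satisfies all the inequalities (A) and (B) with equality. Otherwise it is NP-hard. The $k$-point tour problem for $\mu$, $k\ge2$, has the same classification as that for $d$.

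Proof: Put $\omega=\mu-d$, so that $\omega(b,a)=-\omega(a,b)$. If $m\in I(a,b)$, the triangle inequalities for $\mu$ through $m$ are tight in both directions. Hence $\omega(a,b)=\omega(a,m)+\omega(m,b)$. Using a median of $a,b,c$ gives $\omega(a,b)+\omega(b,c)+\omega(c,a)=0$. So (11) holds with $\pi=\omega(o,\cdot)$ for any fixed $o$.

Adding $d$ to the list $\{\mu\}$ does not change the problem, so Theorem 13 applies. If $\pi$ satisfies (A) and (B) with equality, then $\mu$ is convex by Corollary 5.

Conversely, if $\mu$ is convex, so are $d(w,\cdot)+\pi$ and $d(w,\cdot)-\pi$ for every $w$. For a square choose $w$ to be a corner, and for a valley or ridge choose $w$ to be an end. Then $d(w,\cdot)$ satisfies the corresponding inequality with equality, and therefore so does $\pi$.

For tours, the terms in $\pi$ cancel around every closed tour when $d$ is modular. When $d$ is not modular, two-point tours already give an NP-hard problem. ∎

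Theorem 13 also classifies lists that contain no metric. It is enough that $\Phi$ contain a two-argument cost $g\ge0$ with $g(a,a)=0$ and $g(a,b)+g(b,a)>0$ for $a\ne b$, such as a squared distance. Let $d$ be the shortest path metric for the lengths $g(a,b)+g(b,a)$. Each term in $d$ can be replaced by a path of $|V|$ extra facilities joined by terms in $g$. Hence $\mathrm{Loc}(\Phi)$ and $\mathrm{Loc}(\Phi\cup\{d\})$ have the same complexity.
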